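# Gaussian Bandits With Many Surrogate Rewards: The Exact Price of Learning to Combine Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Pan, Zhu and Lei showed that one machine learning-generated surrogate reward lets a Gaussian bandit replace each reward variance $\sigma^2$ by $(1-\rho^2)\sigma^2$ in the optimal regret constant, with no first-order cost for learning the covariance. We determine how far this extends to $d$ jointly Gaussian surrogates. The horizon $T$ is known, and regret is measured in the worst case over instances with given reward means, variances and multiple correlations. For $d/\log T\to\gamma\in(0,\infty)$ and $N$ offline observations with $N/\log T\to c\in(0,\infty]$, we find the optimal constant of $\log T$. We prove a lower bound for all uniformly good policies and give a matching algorithm. The constant has an explicit variational formula, which reduces to a Marchenko–Pastur integral when $c=\infty$. It strictly exceeds the single-surrogate constant whenever a suboptimal arm has nonzero correlation. For such an arm, the surrogates improve on the surrogate-free constant exactly when $c+2/\log(1+\Delta^2/\sigma^2)>\gamma$, where $\Delta$ is the arm's gap. When $d/\log T\to\infty$, they give no first-order improvement, however much offline data is available.

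## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among $K$ arms and observes only the reward of the chosen arm. A policy that performs well on all instances must pull each inferior arm on the order of $\log T$ times in $T$ rounds [4, 11]. The constant in front of $\log T$ measures the unavoidable cost of exploration.

Ji, Pan, Zhu and Lei [9] showed that machine learning (ML) predictions can lower this constant. In their model, each pull also reveals a *surrogate reward*, and further surrogates are available offline. Even an arbitrarily biased surrogate removes a fraction $\rho^2$ of the reward variance. Their MLA-UCB algorithm obtains this gain without knowing the covariance, and they prove that it is optimal for one Gaussian surrogate.

Auxiliary information, however, seldom consists of one number.

- (Several predictors) Dozens of open models can grade the same query. Each captures part of its difficulty, and the best weighting is unknown.
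- (Features in place of predictions) For a new treatment, there may be no rewards on which to train a predictor. The learner then holds a vector of user features and must fit the predictor online.

More surrogates can only increase the correlation with the reward. But their weights must be learned from the $O(\log T)$ pulls that an inferior arm receives, so the problem is already high-dimensional when there are about $\log T$ of them. We ask how much of the promised gain survives.

### 1.1 Main contributions

We work with jointly Gaussian rewards and surrogates, a known horizon, and the scaling $d\sim\gamma\log T$, $N/\log T\to c\in(0,\infty]$. Regret is the worst case over instances with the same reward means, variances and multiple correlations.

First, we identify the optimal regret constant (Theorems 1 and 2). With abundant offline data ($c=\infty$), an arm with gap $\Delta$ needs $(x^\star+o(1))\log T$ pulls, where $x^\star$ solves
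$$
\frac x2\int\log\Big(1+\frac{\Delta^2}{\sigma^2(1-\rho^2+\rho^2g)}\Big)\,\mathrm{MP}_{x/\gamma}(dg)=1 .
$$
Here $\mathrm{MP}_y$ is the Marchenko–Pastur law with ratio $y$ and mean one. Replacing it by a point mass at $0$ gives the constant of [9]. A point mass at $1$ gives the constant without surrogates.

Second, we derive limits on what surrogates can achieve. For small $\gamma$ and $\rho>0$, each surrogate costs one extra pull to first order. The constant of [9] tends to zero as $\rho\to1$, whereas ours has a positive lower bound that holds for all $\rho$ and $N$.

Third, we find a sharp threshold. Informative surrogates lower an arm's constant exactly when $N$ plus the surrogate-free number of pulls exceeds $d$ on the $\log T$ scale. They can therefore help even when the offline sample covariance is singular.

### 1.2 Related works

The closest results are the matching bounds of [9] for $d=1$, and those of Burnetas and Katehakis [4] and Cowan, Honda and Katehakis [5] without surrogates. Verma and Hanawal [21] allow several control variates with known means. Their regret upper bound contains the least-squares loss factor $(n-2)/(n-d-2)$ of [12], and they point out that its dependence on $d$ is delicate. Their algorithm begins with $d+2$ pulls of every arm, so for large $\gamma$ it is worse than ignoring the surrogates. Recent work treats best-arm identification with a scalar proxy [13] and contextual bandits with surrogates [19]. The Marchenko–Pastur law also appears in [18], for the Bayes regret of linear bandits with dimension proportional to $T$. To our knowledge, no earlier work determines the logarithmic regret constant with a growing number of surrogates that must be combined.

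In static mean estimation, related questions arise in prediction-powered inference [1, 6] and semi-supervised inference [24, 25]. Mani et al. [14] compute the finite-sample cost of learning one coefficient. These results concern variance or fixed confidence levels. Regret instead depends on error probabilities of order $1/T$, which here are exponentially small in $d$.

We borrow several techniques. The confidence bound uses mixture likelihood ratios [17, 23] and a Student index of the kind in [5]. Gaussian tilting is a standard way to evaluate spherical integrals [8]. The lower bound follows the change-of-measure scheme of [11] and includes the variance-inflating alternative of [4, 9]. The idea of averaging over the triangular group, and then placing a prior on the remaining direction, comes from Giri, Kiefer and Stein [7].

## 2 Preliminaries

### 2.1 MAB with a vector of surrogate rewards

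Each pull of arm $k\in[K]$ returns an independent copy of a nondegenerate Gaussian vector $(R_k,\hat R_k)\in\mathbb R\times\mathbb R^{d_k}$, with unknown mean and covariance. The learner also holds $N_k$ independent offline copies of $\hat R_k$. Data from different arms are independent.

Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $R_k$. Let $\rho_k\in[0,1)$ be its multiple correlation with $\hat R_k$, and put
$$
b_k=\rho_k\sigma_k,\qquad s_k=\sqrt{1-\rho_k^2}\,\sigma_k .
$$
Thus $b_k^2$ is the variance of $\mathbb E[R_k\mid\hat R_k]$ and $s_k^2$ is the residual variance. We call $\theta_k=(\mu_k,b_k,s_k)\in\Theta=\mathbb R\times[0,\infty)\times(0,\infty)$ the *type* of the arm.

We assume a unique optimal arm $k^\star$, with mean $\mu^\star$, and write $\Delta_k=\mu^\star-\mu_k$. If arm $k$ is pulled $n_{k,T}$ times in total, the regret is $\mathrm{Reg}_T=\sum_k\Delta_kn_{k,T}$. Policies may depend on $T$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$, define
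$$
\mathcal R_T(\boldsymbol\theta)=\sup\{\mathbb E[\mathrm{Reg}_T]:\text{ arm }k\text{ has type }\theta_k\text{ for all }k\}.
$$
The supremum expresses that the right combination of surrogates is unknown. Without it, a policy could guess a combination and be rewarded on the instances where the guess is right.

### 2.2 Two benchmarks and the asymptotic regime

For a suboptimal arm, dropping the index $k$, set
$$
x_{\rm cl}=\frac{2}{\log(1+\Delta^2/\sigma^2)},\qquad x_{\rm or}=\frac{2}{\log(1+\Delta^2/s^2)}. \tag{1}
$$
Without surrogates, the optimal number of pulls is the classical $x_{\rm cl}\log T$ [4, 5]. An oracle that knows the best combination and has enough offline data needs $x_{\rm or}\log T$ [9].

Write $L=\log T$. Unless stated otherwise, $K$ and the types are fixed and, for every arm,
$$
d_k/L\to\gamma_k\in(0,\infty),\qquad N_k/L\to c_k\in(0,\infty]. \tag{2}
$$

## 3 IL-UCB: algorithm and regret analysis

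### 3.1 The invariant likelihood

Fix an arm with $n$ pulls and reward vector $Y\in\mathbb R^n$. Put $M=n+N$, and stack all its surrogates in $X\in\mathbb R^{M\times d}$, online rows first. Let $V$ be the span of the centered columns of $X$. This subspace is unchanged by invertible affine maps of the surrogates.

If $M\ge d+2$, Gram–Schmidt orthogonalization gives
$$
X=\mathbf 1\bar X^\top+WB,\qquad W^\top\mathbf 1=0,\quad W^\top W=MI, \tag{3}
$$
where $B$ is upper triangular with positive diagonal. Let $Z$ consist of the first $n$ rows of $W$. Write $\phi_v$ for the $\mathcal N(0,vI_n)$ density and $d\omega$ for the uniform probability on the unit sphere of $\mathbb R^d$. Define
$$
p_{\nu,r,v}=\int\phi_v(Y-\nu\mathbf 1-rZ\omega)\,d\omega, \tag{4}
$$
$$
\ell_n(\mu,b,s)=\mathbb E_{\nu,r}\,[p_{\nu,r,s^2}],\qquad \nu\sim\mathcal N(\mu,b^2/M),\quad r^2\sim b^2\chi^2_{M-1}/M, \tag{5}
$$
with $\nu$ and $r$ independent. If $M\le d+1$, then $V=\mathbf 1^\perp$, and we set $\ell_n(\mu,b,s)=\phi_{b^2+s^2}(Y-\mu\mathbf 1)$.

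**Proposition 1.** *The law of $V$ does not depend on the arm's distribution. For every arm of type $\theta$, the conditional density of $Y$ given $V$ is $\ell_n(\theta)$.*

We next describe the evidence that $n=\lceil xL\rceil$ pulls provide against the hypothesis that the mean is at least $\mu+\Delta$. Call $x>0$ *regular* if $x\notin\{\gamma,\gamma-c\}$. Put $m=x+c$, with the conventions $1/\infty=0$ and $\infty\cdot0=0$.

If $m<\gamma$, define $\mathcal I(x)=x/x_{\rm cl}$.

If $m>\gamma$, let $g_\pm=\big(\sqrt{x/\gamma-x/m}\pm\sqrt{1-x/m}\big)^2$ and
$$
\mathsf w(dg)=\frac{\gamma\sqrt{(g_+-g)(g-g_-)}}{2\pi g(1-\gamma g/m)}\mathbb I_{[g_-,g_+]}(g)\,dg+(x-\gamma)_+\delta_0+(\gamma-c)_+\delta_{m/\gamma}. \tag{6}
$$
This is a rescaled Wachter law of total mass $x$. It equals $x\,\mathrm{MP}_{x/\gamma}$ when $c=\infty$. Put $\lambda_0=0$ if $x<\gamma$, and $\lambda_0=-g_-$ if $x>\gamma$. For $\lambda>\lambda_0$, the Stieltjes transform of (6) gives
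$$
q(\lambda):=\int_{g>0}\frac{g}{g+\lambda}\,d\mathsf w=\frac{2x}{1+x/\gamma+\lambda+\sqrt{(\lambda+g_-)(\lambda+g_+)}}. \tag{7}
$$
Since $g_-g_+=(1-x/\gamma)^2$, we have $0<q<x$. Define
$$
\begin{aligned}
h(\lambda)&=\int_{g>0}\log(g+\lambda)\,d\mathsf w+(\gamma-x)_+\log\lambda,\\
Q(a,\lambda)&=(x-q)\Big(s^2+\frac{a^2}{1-q/m}\Big)+b^2\lambda q,\\
\Psi(a,r,v,\lambda)&=\frac12\Big[x\log v+\gamma\log\frac{er^2}{v}+h(\lambda)+\frac{Q(a,\lambda)-\gamma\lambda r^2}{v}\Big],
\end{aligned} \tag{8}
$$
where the last term of $h$ is absent if $x>\gamma$. Finally, let
$$
F(a,r,v)=\sup_{\lambda>\lambda_0}\Psi(a,r,v,\lambda),\qquad F^\circ=\frac12\int[1+\log(s^2+b^2g)]\,d\mathsf w,
$$
$$
\mathcal I(x)=\inf_{a\in\mathbb R,\ r,v>0}\Big\{\frac m2\log\Big(1+\frac{(\Delta-a)_+^2}{r^2}\Big)+F(a,r,v)-F^\circ\Big\}. \tag{9}
$$

The two parts of (9) are two ways to explain why a good arm looked bad. The first is the cost of an unrepresentative surrogate sample, which accounts for $\Delta-a$ of the gap. The second is the cost of explaining the remaining $a$ through noise and an unknown regression direction.

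**Proposition 2.** *Let $x$ be regular and $n=\lceil xL\rceil$. Under (2), for an arm of type $\theta$,*
$$
\log\ell_n(\theta)-\sup_{\theta':\,\mu'\ge\mu+\Delta}\log\ell_n(\theta')\ \ge\ (\mathcal I(x)-o_P(1))L .
$$

**Proposition 3.** *On regular points, $\mathcal I(x)-x/x_{\rm cl}$ is nonnegative and nondecreasing in $x$, and $\mathcal I(x)$ is nondecreasing in $c$.*

In particular, $\mathcal I$ is strictly increasing. Define
$$
x^\star=\inf\{x\text{ regular}:\mathcal I(x)\ge1\}\le x_{\rm cl}, \tag{10}
$$
and write $x_k^\star$ for its value on a suboptimal arm $k$.

### 3.2 IL-UCB algorithm

Fix any probability measure $\Pi$ with a continuous positive density on $\Theta$, and let $\bar\ell_n=\int\ell_n\,d\Pi$. Let $\bar Y$ and $\hat\sigma^2$ be the sample mean and variance of the rewards, with divisor $n$. For $n\ge2$, define
$$
U_n=\sup\Big\{\mu':\ \ell_n(\mu',b',s')\ge\frac{\bar\ell_n}{Tn^2}\text{ for some }b',s'\Big\},\qquad
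U_n^0=\bar Y+\hat\sigma\sqrt{(Tn^2)^{2/(n-1)}-1}.
$$

> **Algorithm 1: Invariant Likelihood UCB (IL-UCB).**
> Pull each arm twice. In every later round, give an arm with $n$ pulls the index $\min_{2\le j\le n}\min(U_j,U_j^0)$, and pull an arm with the largest index.

The algorithm uses $T$ but no knowledge of the arms' distributions.

### 3.3 Regret analysis

**Theorem 1.** *In the Gaussian model of Section 2 under (2), IL-UCB satisfies, for every $\boldsymbol\theta$,*
$$
\limsup_{T\to\infty}\frac{\mathcal R_T(\boldsymbol\theta)}{\log T}\le\sum_{k\ne k^\star}\Delta_kx_k^\star .
$$

Because the dimension changes with $T$, we state the usual consistency requirement in terms of types.

**Definition 1.** A policy is *uniformly good* if $\mathcal R_T(\boldsymbol\theta)=o(T^a)$ for every $\boldsymbol\theta$ and every $a>0$.

IL-UCB is uniformly good, and so is the surrogate-free algorithm of [5].

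**Theorem 2.** *In the Gaussian model of Section 2 under (2), every uniformly good policy satisfies, for every $\boldsymbol\theta$,*
$$
\liminf_{T\to\infty}\frac{\mathcal R_T(\boldsymbol\theta)}{\log T}\ge\sum_{k\ne k^\star}\Delta_kx_k^\star .
$$

Theorem 2 does not require the policy to be invariant.

**Remark 1.** The general proof uses surrogate covariances that may be ill-conditioned. This is unnecessary for the bound with $c_k=\infty$. That bound holds even if the surrogates are known to be $\mathcal N(0,I)$ and regret is averaged over independent, uniformly random regression directions.

## 4 Consequences: when do surrogates help?

### 4.1 Abundant offline data

**Corollary 1.** *Consider a suboptimal arm under (2).*

*(a) If $c=\infty$, then $x^\star$ is the unique solution of*
$$
\frac x2\int\log\Big(1+\frac{\Delta^2}{s^2+b^2g}\Big)\,\mathrm{MP}_{x/\gamma}(dg)=1. \tag{11}
$$
*Moreover, $x^\star\le x_{\rm or}+\gamma$. For a fixed gap and type with $\rho>0$, we have $x^\star=x_{\rm or}+\gamma-O(\gamma^2)$ as $\gamma\to0$.*

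*(b) For every $c$,*
$$
x^\star\ge\max\Big\{x_{\rm or},\ \frac{\gamma\,x_{\rm cl}}{\gamma+x_{\rm cl}}\Big\},
$$
*and $x^\star>x_{\rm or}$ if $\rho>0$.*

Three points follow.

1. The constant of [9] cannot be attained for any $\gamma>0$ if some suboptimal arm has $\rho>0$.
2. Even nearly perfect surrogates require asymptotically at least half of $\min\{d,\,x_{\rm cl}\log T\}$ pulls.
3. The loss is substantial at moderate dimension. The integral in (11) has a closed form [20]. For $\Delta/\sigma=1/2$, $\rho^2=1/2$ and $\gamma=5$, it gives $x^\star\approx7.2$, against $x_{\rm or}\approx4.9$ and $x_{\rm cl}\approx9.0$.

### 4.2 Scarce offline data

**Corollary 2.** *Under (2), a suboptimal arm has $x^\star<x_{\rm cl}$ if and only if $\rho>0$ and $c+x_{\rm cl}>\gamma$.*

### 4.3 Other growth rates

**Corollary 3.** *Drop assumption (2).*

*(a) If $d_k/\log T\to\infty$ for all $k$, then for arbitrary $N_k$, every uniformly good policy has $\liminf\mathcal R_T(\boldsymbol\theta)/\log T\ge\sum_{k\ne k^\star}\Delta_kx_{{\rm cl},k}$.*

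*(b) If $d_k=o(\log T)$ and $N_k/\log T\to\infty$ for all $k$, then for each $\epsilon>0$, some policy has $\limsup\mathcal R_T(\boldsymbol\theta)/\log T\le\sum_{k\ne k^\star}\Delta_k(x_{{\rm or},k}+\epsilon)$ for every $\boldsymbol\theta$.*

## 5 Conclusion

In the Gaussian model, $\log T$ is the critical number of surrogates. Well below it, the guarantee of [9] can be approached given enough offline data. Well above it, surrogates do not improve the worst-case leading term. At the critical scale, the optimal constant is given by (9) and (10). We leave open the constant for scarce offline data under a bound on the condition number, and the case where arms share a regression direction.

## Appendix A Proof

We write "w.h.p." for probability tending to one as $T\to\infty$. Constants may depend on $\theta,\Delta,x,\gamma,c$. We use two standard facts.

The first is Bartlett's decomposition [16]. If $X$ in (3) has i.i.d. standard normal entries, then $\bar X$, $W$ and $B$ are independent, and $W/\sqrt M$ is a uniform orthonormal $d$-frame in $\mathbf 1^\perp$. The entries of $\sqrt MB$ are independent, with law $\chi_{M-i}$ in position $(i,i)$ and $\mathcal N(0,1)$ above the diagonal.

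The second follows by conditioning on $\hat\sigma$ and applying the Gaussian tail bound. For $y>0$,
$$
\mathbb P(\mu-\bar Y\ge y\hat\sigma)\le\mathbb Ee^{-y^2\chi^2_{n-1}/2}=(1+y^2)^{-(n-1)/2}. \tag{12}
$$

### A.1 Analysis of the invariant likelihood

**Proof of Proposition 1.** The case $M\le d+1$ is immediate. Otherwise, by affine invariance of $V$, we may assume $\hat R\sim\mathcal N(0,I)$ and $R=\mu+b\hat R^{(1)}+s\varepsilon$, where $\hat R^{(1)}$ is the first coordinate. Then $V$ is a uniform $d$-dimensional subspace of $\mathbf 1^\perp$.

The first column of $X$ is $\bar X_1\mathbf 1+B_{11}W_{\cdot1}$. Given $V$, the vector $W_{\cdot1}$ is uniform on the sphere of radius $\sqrt M$ in $V$. Independently, $\bar X_1\sim\mathcal N(0,1/M)$ and $B_{11}^2\sim\chi^2_{M-1}/M$. This gives (5), which depends on $W$ only through $V$. ∎

For Lemmas 1–4, let $x$ be regular, $m>\gamma$ and $n=\lceil xL\rceil$.

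**Lemma 1** ([2, 10, 15, 22]). *Let $\tilde Z/\sqrt M$ be an $n\times d$ block of a Haar orthogonal matrix of order $M-1$, and let $\tilde G=\tilde Z\tilde Z^\top/d$. The eigenvalue counting measure of $\tilde G$, divided by $L$, converges weakly in probability to $\mathsf w$. The smallest nonzero eigenvalue converges in probability to $g_-$, and the largest is bounded by a constant w.h.p.*

For $c<\infty$, this is Wachter's law together with [10, Theorem 1], applied to the complementary block. Odd dimensions follow by interlacing, and $\|\tilde G\|\le M/d$. For $c=\infty$, write $\tilde Z$ as the first $n$ rows of $\Xi(\Xi^\top\Xi/M)^{-1/2}$, with $\Xi$ a standard Gaussian $(M-1)\times d$ matrix. Since $\|\Xi^\top\Xi/M-I\|\to0$, the Marchenko–Pastur and Bai–Yin theorems apply.

In the next three lemmas, suppose that
$$
Y=\nu_T\mathbf 1+r_TZ\omega+s\varepsilon,\qquad(\nu_T,r_T)\to(\mu,b)\text{ in probability}. \tag{13}
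$$
Here $W/\sqrt M$ is a uniform frame in $\mathbf 1^\perp$, $\omega$ is a uniform unit vector, $\varepsilon$ is standard normal, and the three are independent. By Proposition 1, this covers the law of $(Y,ZZ^\top)$ for any arm of type $\theta$. Put $G=ZZ^\top/d$, $H=Z^\top Z/d$, $y_a=Y-(\mu+a)\mathbf 1$, and
$$
h_T(\lambda)=\frac1L\log\det(H+\lambda I),\qquad Q_T(a,\lambda)=\frac1L\min_w\{\|y_a-Zw\|^2+d\lambda\|w\|^2\}.
$$

**Lemma 2.** *(a) For each $\lambda>\lambda_0$, we have $H+\lambda I\succ0$ w.h.p. Moreover, $h_T(\lambda)\to h(\lambda)$ and $Q_T(a,\lambda)\to Q(a,\lambda)$ in probability, together with their $\lambda$-derivatives.*

*(b) There is a constant $C_0$ such that w.h.p. the $\min(n,d)$ nonzero eigenvalues of $G$ lie in $[1/C_0,C_0]$ and*
$$
(1+a^2)L/C_0\le\|y_a\|^2\le C_0(1+a^2)L\quad\text{for all }a.
$$
*If $x>\gamma$, the lower bound also holds for the projection of $y_a$ onto $\ker G$.*

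*Proof.* Write $W=\sqrt M\,\Omega U$, where the columns of $\Omega$ are an orthonormal basis of $\mathbf 1^\perp$ and $U$ is a uniform frame in $\mathbb R^{M-1}$. The first $n$ rows of $\Omega$ satisfy $\Omega_n\Omega_n^\top=D^2:=I-\mathbf 1\mathbf 1^\top/M$. Hence $Z=D\tilde Z$, where $\tilde Z=\sqrt MD^{-1}\Omega_nU$ is as in Lemma 1. With $\tilde H=\tilde Z^\top\tilde Z/d$ and $\mathbf z=\tilde Z^\top\mathbf 1/\sqrt d$,
$$
H=\tilde H-\mathbf z\mathbf z^\top/M,\qquad (N/M)\tilde H\preceq H\preceq\tilde H .
$$
This proves the eigenvalue bounds. Since the perturbation has rank one, $G$ also has limiting measure $\mathsf w$.

Let $f(g)=\lambda/(g+\lambda)$ for $g>0$ and $f(0)=1$. The law of $\tilde G$ is orthogonally invariant, so
$$
k_T:=\mathbf z^\top(\tilde H+\lambda I)^{-1}\mathbf z=\mathbf 1^\top(I-f(\tilde G))\mathbf 1=(q+o_P(1))L .
$$
As $q/m<1$, we get $H+\lambda I\succ0$ w.h.p. Applying this to a slightly smaller $\lambda$ shows that $(H+\lambda I)^{-1}$ and $f(G)$ have bounded norm w.h.p. Since $Z^\top\mathbf 1/\sqrt d=\sqrt{N/M}\,\mathbf z$, the Sherman–Morrison formula gives
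$$
\mathbf 1^\top f(G)\mathbf 1=n-\frac NM\cdot\frac{k_T}{1-k_T/M}=\frac{n-k_T}{1-k_T/M}.
$$

Up to an error of norm $o_P(\sqrt L)$, the vector $y_0$ is $\mathcal N(0,s^2I+b^2G)$ given $Z$. Chebyshev's inequality therefore yields
$$
y_0^\top f(G)y_0/L\to s^2(x-q)+b^2\lambda q,\qquad\mathbf 1^\top f(G)y_0/L\to0 .
$$
As $LQ_T=y_a^\top f(G)y_a$, this proves $Q_T\to Q$. The convergence $h_T\to h$ follows from the spectral limit. The derivatives converge because $h_T$ and $Q_T$ are concave in $\lambda$ and their limits are differentiable.

Finally, $\|y_a\|^2/L$ is a quadratic in $a$ whose coefficients converge to those of $x(\sigma^2+a^2)$. If $x>\gamma$, the squared norm of the projection is $LQ_T(a,0)$, and the coefficients of $Q_T(a,0)$ converge to those of $(x-\gamma)\big(s^2+a^2/(1-\gamma/m)\big)$. ∎

Define $F_T(a,r,v)=-L^{-1}\log\big[(2\pi)^{n/2}p_{\mu+a,r,v}\big]$.

**Lemma 3.** *The function $F$ extends continuously to $r=0$, and $F_T\to F$ in probability, uniformly on compact subsets of $\mathbb R\times[0,\infty)\times(0,\infty)$.*

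*Proof.* On the event in Lemma 2(b), the function $L^{-1}\log\phi_v(y_a-rZ\omega)$ is Lipschitz on compact sets, uniformly in $\omega$ and $T$. The same is then true of $F_T$. It thus suffices to prove pointwise convergence for $r>0$.

Fix $\lambda>\lambda_0$, and let $\hat w$ be the minimizer in $Q_T$. Completing the square gives
$$
\|y_a-Zw\|^2+d\lambda\|w\|^2=LQ_T+d(w-\hat w)^\top(H+\lambda I)(w-\hat w).
$$
Given the data, let $\xi\sim\mathcal N\big(\hat w,\frac vd(H+\lambda I)^{-1}\big)$, and let $f_\xi$ be the density of $\|\xi\|^2$. Integrating the density of $\xi$ over the sphere of radius $r$ gives the identity
$$
e^{-LF_T(a,r,v)}=\Gamma(d/2)(2e/d)^{d/2}\;r^2f_\xi(r^2)\;e^{-L\Psi_T(a,r,v,\lambda)}. \tag{14}
$$
Here $\Psi_T$ is $\Psi$ with $(x,\gamma,h,Q)$ replaced by $(n/L,d/L,h_T,Q_T)$. The prefactor $\Gamma(d/2)(2e/d)^{d/2}$ is of order $d^{-1/2}$.

The sum of squares of two independent normals with standard deviations $\tau_1,\tau_2$ has density at most $1/(2\tau_1\tau_2)$. Adding independent terms preserves this bound. Thus $f_\xi=O(d)$, and (14) gives $F_T\ge\Psi-o_P(1)$ for each $\lambda$.

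For the reverse inequality, note that $\Psi$ is concave in $\lambda$, with
$$
2v\,\partial_\lambda\Psi=vh'+\partial_\lambda Q-\gamma r^2 .
$$
This tends to $-\gamma r^2$ as $\lambda\to\infty$, and to $+\infty$ as $\lambda\downarrow\lambda_0$. To see the latter, if $x<\gamma$ use $h'\ge(\gamma-x)/\lambda$. If $x>\gamma$, use $\partial_\lambda Q\ge-s^2q'$, which diverges by (7). So the supremum is attained at a stationary point. At that point,
$$
\mathbb E_\xi\|\xi\|^2=\frac Ld(\partial_\lambda Q_T+vh_T')\to r^2,\qquad\mathrm{Var}_\xi\|\xi\|^2=O_P(1/d).
$$
Hence, for any $\epsilon\in(0,r)$, w.h.p. there is $r'\in[r-\epsilon,r+\epsilon]$ with $f_\xi(r'^2)\ge1/(8r\epsilon)$. Apply (14) at $r'$ with the same $\lambda$, use the Lipschitz property, and let $\epsilon\to0$. ∎

We record two consequences of (8). For $\lambda=zv/r^2$ with $z>0$,
$$
2\Psi=\int\Big[\log(v+r^2g/z)+\frac{s^2+b^2g+a^2/(1-q/m)}{v+r^2g/z}\Big]d\mathsf w-\gamma(z-1-\log z). \tag{15}
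$$
Taking $z=1$ and using $\log t+y/t\ge1+\log y$ gives
$$
F(a,r,v)\ge\frac12\int\Big[\log(v+r^2g)+\frac{s^2+b^2g+a^2}{v+r^2g}\Big]d\mathsf w\ge F^\circ+\frac12\int\log\Big(1+\frac{a^2}{s^2+b^2g}\Big)d\mathsf w. \tag{16}
$$
If $a=0$ or $c=\infty$, then $z=1$ is stationary in (15) at $(r,v)=(b,s^2+a^2)$. By concavity in $\lambda$,
$$
F(a,b,s^2+a^2)=F^\circ+\frac12\int\log\Big(1+\frac{a^2}{s^2+b^2g}\Big)d\mathsf w\qquad\text{if }a=0\text{ or }c=\infty. \tag{17}
$$
For $b=0$, the same identity follows directly from the law of large numbers. By (16) and (17), when $c=\infty$, $\mathcal I(x)$ equals the left side of (11).

For finite $m'>0$, put $J_{m'}(a,r)=\frac{m'}2\log(1+(\Delta-a)_+^2/r^2)$.

**Lemma 4.** *With both infima over $a\in\mathbb R$ and $r,v>0$,*
$$
\inf(F_T+J_{m'})\ge\inf(F+J_{m'})-o_P(1).
$$

*Proof.* Work on the event in Lemma 2(b). We always have
$$
2LF_T\ge n\log v+\min_\omega\|y_a-rZ\omega\|^2/v.
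$$

If $x>\gamma$, the minimum is at least both $(1+a^2)L/C_0$ and $(r\sqrt{d/C_0}-\|y_a\|)_+^2$. It is therefore at least $(1+a^2+r^2)L/C$. So $F_T$ exceeds any given level outside a fixed compact set, and Lemma 3 applies.

If $x<\gamma$, the same conclusion holds on each region $r^2\le C'v$, because $\|y_a-rZ\omega\|^2\ge\frac12\|y_a\|^2-C_0dr^2$. To reduce to such a region, we show that for $\epsilon>0$ and $\eta=\epsilon^2r^2/(2C_0)$,
$$
p_{\nu,r,v}\le2(1+\epsilon)^d\,p_{\nu,(1+\epsilon)r,v+\eta}. \tag{18}
$$
The projection of $r\omega$ onto the row space of $Z$ has density
$$
f_r(u)=C_{n,d}\,r^{2-d}(r^2-\|u\|^2)_+^{(d-n-2)/2}.
$$
Represent the additional noise of variance $\eta$ as $Z\xi$, with $\xi$ in the row space. Then $\mathbb E\|\xi\|^2\le\eta C_0n/d$, so $\|\xi\|\le\epsilon r$ with probability at least $1/2$. For such $\xi$ and $\|u\|\le r$,
$$
(1+\epsilon)^2r^2-\|u-\xi\|^2\ge r^2-\|u\|^2 .
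$$
Thus $f_{(1+\epsilon)r}(u-\xi)\ge(1+\epsilon)^{-d}f_r(u)$. Integrating against $\phi_v(Y-\nu\mathbf 1-Zu)$ proves (18).

The replacement in (18) raises $F_T$ by at most $\gamma\epsilon+o(1)$ and does not raise $J_{m'}$. Let $\epsilon\to0$. ∎

**Proof of Proposition 2.** If $m<\gamma$, then $\ell_n$ is the usual normal likelihood for large $T$. The left side is then $\frac n2\log(1+\Delta^2/\sigma^2)+o_P(n)$.

Let $m>\gamma$. The mixing variables in (5) concentrate at $(\mu,b)$, so Lemma 3 and (17) give
$$
(2\pi)^{n/2}\ell_n(\theta)\ge e^{-L(F^\circ+o_P(1))}.
$$

Now take $\theta'$ with $\mu'\ge\mu+\Delta$ and $b'>0$, and fix $m'<m$. In the mixture defining $\ell_n(\theta')$, the variable $t=(\mu'-\nu)/r$ has density $C_M(1+t^2)^{-M/2}$, with $C_M\sim\sqrt{M/2\pi}$. Writing $\nu=\mu+a$, we have $(\Delta-a)_+/r\le|t|$. Therefore
$$
(2\pi)^{n/2}\ell_n(\theta')\le e^{-L\inf(F_T+J_{m'})}\,\mathbb E(1+t^2)^{m'L/2}.
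$$
The expectation equals $C_M/C_{M-m'L}=O(1)$. The bound does not depend on $\theta'$, and it extends to $b'=0$ by continuity. By Lemma 4, the proposition holds with $\mathcal I_{m'}=\inf(F+J_{m'})-F^\circ$ in place of $\mathcal I(x)$.

It remains to let $m'\uparrow m$. If $m<\infty$, then $F\ge F^\circ$ gives $\mathcal I_{m'}\ge(m'/m)\mathcal I(x)$. If $m=\infty$, both $F$ and $J_{m'}$ stay bounded along near-minimizers. The first inequality in (16) bounds $r$, and hence $(\Delta-a)_+\to0$. The second inequality in (16) then gives $\liminf\mathcal I_{m'}\ge\mathcal I(x)$. ∎

### A.2 Proof of regret upper bound

We use Proposition 3, which is proved in Section A.4 without using Theorem 1.

**Proof of Theorem 1.** Generate an infinite sequence of observations for each arm in advance. By Proposition 1, all probability bounds below depend only on the types.

*Coverage.* We have $\mathbb E[\bar\ell_n/\ell_n(\theta)]=1$, and $\ell_n$ is continuous in $\mu$. Markov's inequality gives $\mathbb P(U_n\le\mu)\le1/(Tn^2)$, and (12) gives the same bound for $U_n^0$. So, with probability at least $1-2/T$, the optimal arm's index always exceeds $\mu^\star$.

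For a suboptimal arm, let $\tau$ be the first $n\ge2$ with $\min(U_n,U_n^0)\le\mu^\star$. It follows that $\mathbb E[n_{k,T}]\le\mathbb E\tau+2$.

*Cost of the mixture.* Fix a regular $x>x^\star$ and let $n=\lceil xL\rceil$. The ball of radius $n^{-1/2}$ around $\theta$ has $\Pi$-mass at least $n^{-3/2}/C$. Realize each $\theta'$ in this ball with the same surrogate law and regression direction as $\theta$. The Kullback–Leibler divergence between the full samples is then $O(n\|\theta-\theta'\|^2)=O(1)$. Data processing and Jensen's inequality give
$$
\mathbb E\log\big(\ell_n(\theta)/\bar\ell_n\big)=O(\log n).
$$
The negative part of this logarithm has mean at most one. Hence $\log\bar\ell_n\ge\log\ell_n(\theta)-o_P(L)$.

*Number of pulls.* Proposition 3 gives $\mathcal I(x)>1$. By Proposition 2 and the preceding step, $U_n\le\mu^\star$ w.h.p. Thus $\mathbb P(\tau>n)\to0$.

For a large constant $C_1$ and all $j\ge C_1L$, the square root in $U_j^0$ is at most $\Delta/(4\sigma)$. For these $j$,
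$$
\mathbb P(\tau>j)\le\mathbb P(\bar Y-\mu>\Delta/2)+\mathbb P(\hat\sigma>2\sigma)\le2e^{-j/C}.
$$
Therefore $\mathbb E\tau\le n+C_1L\,\mathbb P(\tau>n)+O(1)=(x+o(1))L$. Let $x\downarrow x^\star$ and sum over arms. ∎

### A.3 Proof of regret lower bound

A general policy sees all of $X$. The full affine group is not amenable when $d\ge2$, so the Hunt–Stein theorem does not reduce the data to $(Y,V)$. Averaging over triangular maps reduces it to $(Y,W)$. The next lemma ensures that $W$ then reveals nothing about the regression direction.

**Lemma 5.** *Let $B$ be as in Bartlett's decomposition. There is a random unit vector $\mathbf e$, independent of $X$, such that $B\mathbf e/\|B\mathbf e\|$ is uniform on the sphere.*

*Proof.* Let $t_1,\dots,t_d$ be independent of each other and of $X$, with $t_i$ distributed as one coordinate of a uniform unit vector in $\mathbb R^{M-i}$. Then $\sqrt MB_{ii}t_i\sim\mathcal N(0,1)$. For $i=d,\dots,1$, set $\xi_i=t_i(1-\sum_{j>i}\xi_j^2)^{1/2}$. We have
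$$
\sqrt M(B\xi)_i=\sqrt MB_{ii}t_i\Big(1-\sum_{j>i}\xi_j^2\Big)^{1/2}+\sum_{j>i}\sqrt MB_{ij}\xi_j .
$$
Condition on $t_j$ and row $j$ of $B$ for all $j>i$. These determine $(B\xi)_j$ for $j>i$, and the display is conditionally $\mathcal N(0,1)$. Hence $\sqrt MB\xi\sim\mathcal N(0,I_d)$. Take $\mathbf e=\xi/\|\xi\|$. ∎

A *test at $x$* is a $[0,1]$-valued function of one arm's offline data and its first $n=\lceil xL\rceil$ online observations.

**Lemma 6.** *Fix $\theta$, $\Delta>0$, a regular $x$ and $\epsilon>0$. There are a type $\theta'$ with $\mu'>\mu+\Delta$ and, for each $T$, priors on arms of types $\theta$ and $\theta'$ with the following property. Write $\bar{\mathbb E}$ and $\bar{\mathbb E}'$ for the prior-averaged expectations. For each $\delta>0$ and all large $T$, every test $\varphi$ at $x$ satisfies*
$$
\bar{\mathbb E}\varphi\ge\delta\quad\Longrightarrow\quad\bar{\mathbb E}'\varphi\ge T^{-\mathcal I(x)-\epsilon}.
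$$

*Proof.* **Case $m<\gamma$.** For large $T$, we have $M\le d$. Let $\hat R^{(1)},\dots,\hat R^{(d-1)},\xi,\varepsilon$ be independent standard normals, and set
$$
\hat R^{(d)}=\xi+\zeta_0+\sum_{j<d}\zeta_j\hat R^{(j)},\qquad R=\mu+b\xi+s\varepsilon .
$$
This arm has type $\theta$ for every $\zeta$. Use the prior $\zeta\sim\mathcal N(0,\tau^2I_d)$, and the same construction for $\theta'$.

The matrix $A$ formed by $\mathbf 1$ and the first $d-1$ columns of $X$ has rank $M$. Given $A$, the rewards and the vector $\boldsymbol\xi$ of values of $\xi$, the last column is $\mathcal N(\boldsymbol\xi,\tau^2AA^\top)$. Its total variation distance from $\mathcal N(0,\tau^2AA^\top)$ tends to zero as $\tau\to\infty$. So, for large enough $\tau=\tau(T)$, each test can be replaced by a test of $Y$ alone, changing both expectations by at most $e^{-L^2}$.

Choose $\theta'$ with total variance $\sigma^2+(\mu'-\mu)^2$. Under $\theta$, the log-likelihood ratio of $\theta'$ to $\theta$ based on $Y$ is $-\frac n2\log(1+(\mu'-\mu)^2/\sigma^2)+o_P(n)$. Taking $\mu'$ slightly above $\mu+\Delta$ proves the claim.

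**Case $m>\gamma$.** By (9) and continuity, we can choose $a\in\mathbb R$, $u\ge0$ and $r,v>0$, with $u=0$ if $c=\infty$, such that $a+u>\Delta$ and
$$
J+D<\mathcal I(x)+\epsilon/2,\qquad\text{where }J=\tfrac m2\log(1+u^2/r^2),\quad D=F(a,r,v)-F^\circ .
$$
Put $\nu=\mu+a$ and $t=u/r$. Draw $\mathbf e$ from the law in Lemma 5, and consider three models:

- $\mathbb P_0$: $\hat R\sim\mathcal N(0,I)$ and $R=\mu+b\,\mathbf e^\top\hat R+s\varepsilon$.
- $\mathbb P_1$: $\hat R\sim\mathcal N(0,I)$ and $R=\nu+r\,\mathbf e^\top\hat R+\sqrt v\,\varepsilon$.
- $\mathbb P_2$: $\hat R\sim\mathcal N(t\mathbf e,I+t^2\mathbf e\mathbf e^\top)$, with $R$ given $\hat R$ as under $\mathbb P_1$.

The first has type $\theta$. The last has type $\theta'=(\nu+u,\sqrt{r^2+u^2},\sqrt v)$.

*Step 1: hiding $\bar X$ and $B$.* Consider the maps $X\mapsto\mathbf 1w^\top+XA$, with $A$ upper triangular with positive diagonal. They form a solvable Lie group acting on the right. This group is amenable, so it carries probability measures $\Lambda_j$ with $\|\mathfrak h\Lambda_j-\Lambda_j\|_{\rm TV}\to0$ for every group element $\mathfrak h$ [3].

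Our priors apply an independent $\mathfrak g\sim\Lambda_j$ to the surrogates of $\mathbb P_0$ and $\mathbb P_2$. This preserves types. By (3), $X=W\cdot\mathfrak h$ with $\mathfrak h=(\bar X,B)$, so the observed matrix is $W\cdot\mathfrak h\mathfrak g$. Put
$$
\psi(W,Y)=\int\varphi(W\cdot\mathfrak g,Y)\,\Lambda_j(d\mathfrak g).
$$
By dominated convergence, we can choose $j=j(T)$, not depending on $\varphi$, so that
$$
|\bar{\mathbb E}\varphi-\mathbb E_0\psi|\le e^{-L^2},\qquad|\bar{\mathbb E}'\varphi-\mathbb E_2\psi|\le e^{-L^2}.
$$

*Step 2: fixing the sample mean and radius.* Let $\alpha=\bar X^\top\mathbf e$, $\beta=\|B\mathbf e\|$ and $\omega=B\mathbf e/\beta$. Then $X\mathbf e=\alpha\mathbf 1+\beta W\omega$. Under $\mathbb P_0$ and $\mathbb P_1$, the triple $(\alpha,\beta,\omega)$ is independent of $W$, and $\omega$ is uniform. Also $\sqrt M\alpha\sim\mathcal N(0,1)$ and $M\beta^2\sim\chi^2_{M-1}$. Thus $S^2:=M(\alpha^2+(\beta-1)^2)$ has mean at most $3$.

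For $i=0,1$, let $\tilde{\mathbb P}_i$ keep the law of $(W,\alpha,\beta,\omega)$, but generate the rewards as if $(\alpha,\beta)=(0,1)$. Given these variables, the two laws of $Y$ are Gaussian with equal covariance, and their means are at Mahalanobis distance $O(S)$. By Hölder's inequality, for $\Gamma>0$ and $\eta\in(0,1]$,
$$
\mathbb E_i[\psi;S\le\Gamma]\ge\big(\tilde{\mathbb E}_i[\psi;S\le\Gamma]\big)^{1+\eta}e^{-C\Gamma^2/\eta}. \tag{19}
$$
The same holds with the two laws exchanged. Taking $\eta=1$ and $\Gamma$ a large constant shows that $\tilde{\mathbb E}_0\psi\ge\delta'$ for a constant $\delta'>0$.

*Step 3: changing the spherical mixture.* Given $W$, the densities of $Y$ under $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_1$ are $p_{\mu,b,s^2}$ and $p_{\nu,r,v}$. By Lemma 3 and (17), under $\tilde{\mathbb P}_0$,
$$
p_{\nu,r,v}/p_{\mu,b,s^2}=e^{-L(D+o_P(1))}.
$$
Let $\mathcal S=\{S\le L^{1/4}\}$ and $\varpi(W,Y)=\tilde{\mathbb P}_1(\mathcal S\mid W,Y)$. This is the average of $\tilde{\mathbb P}_1(\mathcal S\mid\omega)$ over the $\tilde{\mathbb P}_1$-posterior of $\omega$.

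That posterior is equivariant under $W\mapsto WO$ for orthogonal $O$, and the $\tilde{\mathbb P}_0$-law of $(W,Y)$ is invariant under the same maps. So the posterior, averaged over $\tilde{\mathbb P}_0$, is uniform. Consequently $\tilde{\mathbb E}_0\varpi=\tilde{\mathbb P}_1(\mathcal S)\to1$, and $\varpi\ge1/2$ w.h.p. under $\tilde{\mathbb P}_0$. It follows that
$$
\tilde{\mathbb E}_1[\psi;\mathcal S]=\tilde{\mathbb E}_0\Big[\psi\,\varpi\,\frac{p_{\nu,r,v}}{p_{\mu,b,s^2}}\Big]\ge e^{-L(D+o(1))}.
$$
Using (19) with $\eta=L^{-1/4}$, we obtain $\mathbb E_1[\psi;\mathcal S]\ge e^{-L(D+o(1))}$.

*Step 4: shifting the surrogates.* A direct calculation gives
$$
\log\frac{d\mathbb P_2}{d\mathbb P_1}=-\frac M2\Big[\log(1+t^2)+\frac{\beta^2+(\alpha-t)^2}{1+t^2}-\beta^2-\alpha^2\Big].
$$
If $c<\infty$, this is $-L(J+o(1))$ uniformly on $\mathcal S$. If $c=\infty$, it is zero. Hence $\mathbb E_2\psi\ge e^{-L(J+D+o(1))}$, and Step 1 completes the proof. ∎

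**Proof of Theorem 2.** For each suboptimal arm $k$, choose a regular $x_k<x_k^\star$, and choose $\epsilon$ with $\mathcal I_k(x_k)+\epsilon<1$. Draw these arms independently from the type-$\theta_k$ priors of Lemma 6. Fix any optimal arm of the required type.

Fix $k$ and let $n=\lceil x_kL\rceil$. The event $\{n_{k,T}\le n\}$ does not depend on observations of arm $k$ beyond the first $n$. Let $\varphi$ be its conditional probability given those observations and that arm's offline data. This test is the same function whichever prior is used for arm $k$.

Under the type-$\theta_k'$ prior, arm $k$ is uniquely optimal. The average regret is then at least $(\mu_k'-\mu^\star)(T-n)\bar{\mathbb E}'\varphi$. The policy is uniformly good, so $\bar{\mathbb E}'\varphi\le T^{-1+o(1)}$. Lemma 6 now forces $\bar{\mathbb E}\varphi\to0$.

Thus the prior-averaged number of pulls of arm $k$ is at least $(x_k-o(1))L$. The same product prior serves all arms, and $\mathcal R_T(\boldsymbol\theta)$ is at least the average regret. Sum over $k$ and let $x_k\uparrow x_k^\star$. ∎

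**Proof of Remark 1.** If the surrogates are known to be standard normal, the offline data are independent noise. Let $Z$ be the online surrogate matrix. For a uniform regression direction, $Y$ has density $p_{\mu,b,s^2}$ given $Z$.

Lemmas 2 and 3 hold for this $Z$ with $c=\infty$, by the same proofs without the rank-one correction. Take $\theta'=(\mu+a,b,\sqrt{s^2+a^2})$ with $a$ slightly above $\Delta$. By (17) and a single change of measure, the conclusion of Lemma 6 holds for the uniform priors on directions. The proof of Theorem 2 then applies unchanged. ∎

### A.4 Proof of Proposition 3 and the corollaries

Call an exponent $J$ *achievable at $x$* if there are tests at $x$ with two properties:

- Their rejection probability tends to one uniformly over arms of type $\theta$.
- For large $T$, their rejection probability is at most $T^{-J}$ on every arm with mean at least $\mu+\Delta$.

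Every $J<\mathcal I(x)$ is achievable. To see this, reject when $\ell_n(\theta)\ge T^J\sup_{\mu'\ge\mu+\Delta}\ell_n(\theta')$, and apply Proposition 2 and Markov's inequality. By Lemma 6, no $J>\mathcal I(x)$ is achievable.

For $0<y<\Delta/\sigma$, the *Student test* rejects when $\mu+\Delta-\bar Y\ge y\hat\sigma$. By (12), such tests achieve every $J<x/x_{\rm cl}$.

**Proof of Proposition 3.** The Student test gives $\mathcal I(x)\ge x/x_{\rm cl}$. For $x_1<x_2$, combine a test at $x_1$ with a Student test on the remaining rewards, and reject when both do. The two are independent, so their exponents add. Thus $\mathcal I(x_2)\ge\mathcal I(x_1)+(x_2-x_1)/x_{\rm cl}$. Monotonicity in $c$ holds because a test may discard offline data. ∎

**Proof of Corollary 1.** (a) We showed after (17) that $\mathcal I(x)$ is the left side of (11). This expression is continuous, and it is strictly increasing by Proposition 3.

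The atom at zero gives $\mathcal I(x)\ge(x-\gamma)/x_{\rm or}$, so $x^\star\le x_{\rm or}+\gamma$. Also $\mathcal I(x)\le x/x_{\rm or}$, strictly if $b>0$. So $x^\star\ge x_{\rm or}$, strictly if $\rho>0$.

If $b>0$ and $x\ge x_{\rm or}\ge4\gamma$, then $g_-\ge x_{\rm or}/(4\gamma)$, and
$$
\mathcal I(x)\le\frac{x-\gamma}{x_{\rm or}}+\frac{\gamma\Delta^2}{2b^2g_-}=\frac{x-\gamma}{x_{\rm or}}+O(\gamma^2).
$$
This gives the expansion.

(b) By monotonicity in $c$, we may assume $c=\infty$. Only the second term of the maximum remains. For $x<\gamma$, we have $\int g^{-1}d\,\mathrm{MP}_{x/\gamma}=(1-x/\gamma)^{-1}$. By convexity, $(1-\rho^2+\rho^2g)^{-1}\le1-\rho^2+\rho^2/g$. Jensen's inequality now gives
$$
\mathcal I(x)\le\frac x2\log\Big(1+\frac{\Delta^2}{\sigma^2(1-x/\gamma)}\Big)\le\frac{x}{x_{\rm cl}(1-x/\gamma)}.
$$
This is below one when $x<\gamma x_{\rm cl}/(\gamma+x_{\rm cl})$. ∎

**Proof of Corollary 2.** If $\rho=0$, then $x^\star\ge x_{\rm or}=x_{\rm cl}$. If $c+x_{\rm cl}\le\gamma$, then $\mathcal I(x)=x/x_{\rm cl}<1$ for all $x<x_{\rm cl}$. In both cases, $x^\star=x_{\rm cl}$.

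For the converse, we may assume $c<\infty$ by monotonicity. Choose a regular $x<x_{\rm cl}$ with $m>\gamma$. By Proposition 3, it suffices to show that $\mathcal I(x)>x/x_{\rm cl}$. We do so by strengthening the Student test.

Let $e_1,e_2\in\mathbf 1^\perp\subset\mathbb R^M$ be the unit vectors along $(\mathbf 1_n,0)-\frac nM\mathbf 1_M$ and $(Y-\bar Y\mathbf 1_n,0)$. With $P_V$ the projection onto $V$, put
$$
\hat\kappa_i=\frac{\|P_Ve_i\|^2-\gamma/m}{1-\gamma/m}.
$$

Consider an arm of any type $\theta'$, in the coordinates used in the proof of Proposition 1. Let $\zeta$ be the first column of $X$, let $\zeta_0$ be its centered version, and put $\kappa_i=\langle e_i,\zeta\rangle^2/\|\zeta_0\|^2$. Given $(Y,\zeta)$,
$$
\|P_Ve_i\|^2\sim\kappa_i+(1-\kappa_i)\,\mathrm{Beta}\Big(\frac{d-1}2,\frac{M-1-d}2\Big).
$$
So $|\hat\kappa_i-\kappa_i|\le\epsilon$, except with conditional probability exponentially small in $L$.

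Given $Y$, the variables $\langle e_1,\zeta\rangle$ and $\langle e_2,\zeta\rangle$ are Gaussian with variance at most one. Their means are
$$
\frac{\rho'}{\sigma'}(\bar Y-\mu')\sqrt{nN/M}\qquad\text{and}\qquad\frac{\rho'}{\sigma'}\hat\sigma\sqrt n .
$$
Under type $\theta$, it follows that $\hat\kappa_1\to0$ and $\hat\kappa_2\to\kappa:=\rho^2x/m>0$.

Put $\varrho=\frac{\Delta}{4\sigma}\sqrt{c/m}$. Reject when the Student test with $y\in[\Delta/2\sigma,\Delta/\sigma)$ rejects and, in addition,
$$
\hat\kappa_2\ge\kappa/2,\qquad\hat\kappa_1\le\varrho^2\kappa/4. \tag{20}
$$
Under type $\theta$, this test rejects w.h.p.

Now suppose that $\mu'\ge\mu+\Delta$, and condition on a $Y$ for which the Student test rejects. For large $T$, the first mean above is at least $\varrho$ times the second in absolute value. The offline coordinates alone give $\|\zeta_0\|^2\ge N/2$, except with exponentially small probability. So, for each $\epsilon>0$,
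$$
\sqrt{\kappa_1}\ge\varrho\sqrt{\kappa_2}-\epsilon\qquad\text{and}\qquad|\hat\kappa_i-\kappa_i|\le\epsilon\quad(i=1,2)
$$
with conditional probability at least $1-T^{-\eta}$, where $\eta>0$ does not depend on $\theta'$, $Y$ or $y$. For small $\epsilon$, these inequalities contradict (20).

Letting $y\uparrow\Delta/\sigma$ shows that every exponent below $x/x_{\rm cl}+\eta$ is achievable. Hence $\mathcal I(x)>x/x_{\rm cl}$. ∎

**Proof of Corollary 3.** Appending independent standard normal coordinates to the surrogates preserves every type.

For (b), pad to dimension $\lceil\epsilon L\rceil$ and run IL-UCB. The bound follows from Theorem 1 and Corollary 1(a).

For (a), fix $\gamma>0$. By padding the surrogates and discarding offline observations, the given policy can be run on problems with dimensions $\lceil\gamma L\rceil$ and offline sizes $\max(N_k,\lceil L^2\rceil)$. For every $\boldsymbol\theta$, its worst-case regret there is no larger than before, so it remains uniformly good. Theorem 2 and Corollary 1(b) give the lower bound
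$$
\sum_{k\ne k^\star}\Delta_k\frac{\gamma\, x_{{\rm cl},k}}{\gamma+x_{{\rm cl},k}}.
$$
Let $\gamma\to\infty$. ∎
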